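# EXACT ERROR TOLERANCE OF THE REDUCED DIMENSION METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu and Sun proved that their reduced dimension method converges on every solvable linear program when each linear system is solved exactly. We determine how much error the same iteration withstands. First, for each solvable program, we give a necessary and sufficient condition on the errors for the whole sequence to converge to a solution. Every convergent series of errors meets this condition, whether or not it converges absolutely. Second, for each nonzero constraint matrix, we find the exact threshold on a constant relative error below which the method converges for all solvable data and all starting points. We also find the exact worst-case asymptotic linear rate. No rank or nondegeneracy assumption is used.

**Keywords:** Linear programming, Projection equation, Inexact iteration, Global convergence, Linear convergence.

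**AMS Subject Classification** 65K05, 90C05

## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, we study the linear program

$$\min\ c^Tx\quad\text{s.t. } Ax=b,\ x\ge0,\tag{1}$$

together with its dual

$$\max\ b^Ty\quad\text{s.t. } A^Ty+z=c,\ z\ge 0.\tag{2}$$

A triple $\omega=(x,y,z)$ solves both problems exactly when

$$A^Ty+z=c,\qquad Ax=b,\qquad x\ge0,\ z\ge0,\ x^Tz=0.\tag{3}$$

We call the data solvable if (3) has a solution.

The method of [Yu and Sun, 2009] treats (3) as a projection equation. Each iteration evaluates a residual $e_k$ by one projection and then solves a linear system with right-hand side $-\gamma e_k$, where $\gamma\in(0,2)$. Their main theorem says that, for solvable data and exact solves, the whole sequence converges to a solution. The method is a case of the implicit method in [He, 1999] and is a relaxed Douglas–Rachford splitting. Linear convergence of such exact iterations follows from polyhedral error bounds; see [Robinson, 1981] and [van Treek, Peña, Vera and Zuluaga, 2025].

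On large problems each solve leaves an error $\xi_k$. The classical theory assumes $\sum\|\xi_k\|<\infty$ [Rockafellar, 1976], [Eckstein and Bertsekas, 1992], or relative tolerances that tend to zero fast enough [He, 1999]. These conditions are only sufficient. Nonsummable errors are treated in [Le, Mordukhovich and Théra, 2026], where regularization yields approximate solutions. Bounds in terms of the partial sums of the errors hold for subgradient flows of polyhedral convex functions [Sharifnassab, Tsitsiklis and Golestani, 2020], but fail for general convex functions [Sharifnassab and Golestani, 2019].

A constant relative tolerance is allowed in [Solodov and Svaiter, 1999] and [Eckstein and Yao, 2018], at the price of changing the update. For the uncorrected proximal point method, [Lu and Qu, 2020] combine a constant relative tolerance with a summable absolute one. Their condition for linear convergence involves an error bound constant of the whole system (3), which can be arbitrarily large for fixed $A$. Complexity bounds governed by a condition number of $A$ are obtained for a different algorithm in [Cole, Hertrich, Tao and Végh, 2023].

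We keep the update of Yu and Sun and give two exact characterizations for solvable data. To our knowledge both are new.

- Theorem 1 shows that the iterates converge to a solution if and only if $\xi_k\to0$ and the partial sums of the errors satisfy a one-sided Cauchy condition along the solution set. Corollary 1 extends the criterion to unsolvable data when $\xi_k\to0$.
- Theorem 2 treats errors with $\|\xi_k\|\le\eta\|e_k\|$. For $A\ne0$, convergence holds for all solvable $b,c$, all starting points and all such errors if and only if
$$\sqrt{1-\gamma(2-\gamma)\sigma^2}+\sigma\eta<1,$$
where $\sigma$ is an explicit function of $A$ alone. The left side is then the exact worst-case asymptotic convergence factor.

The theorem of Yu and Sun is the case $\xi_k=0$ of Theorem 1.

Section 2 states the algorithm and its basic properties. Sections 3 and 4 prove the two theorems, and Section 5 contains closing remarks.

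Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $P$ is the projection onto $R^n_+$, and $\mu=2-\gamma$. For $B\subseteq\{1,\dots,n\}$, the complement is $\bar B$, and $A_B$ consists of the columns of $A$ indexed by $B$.

## 2. Algorithm

Put $u=(x,y)$ and

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad H=I+M.$$

Since $M$ is skew-symmetric, $H$ is invertible and normal. Hence $Q=H^TH^{-1}$ is orthogonal.

**Algorithm 1 (Reduced Dimension Method with Errors)**

Step 0. Take any $u_0=(x_0,y_0)$ and $\gamma\in(0,2)$. Put $k=0$.

Step 1. Form $z_k=P(c-A^Ty_k-x_k)$ and $e_k=(c-A^Ty_k-z_k,\ Ax_k-b)$.

Step 2. Find an approximate solution $d_k$ of $Hd=-\gamma e_k$, with error $\xi_k=Hd_k+\gamma e_k$. Put $u_{k+1}=u_k+d_k$, increase $k$ by one and return to Step 1.

We omit the stopping test and write $\omega_k=(x_k,y_k,z_k)$. An error in evaluating $e_k$ can be included in $\xi_k$. Define a map $F$ by

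$$F(Hu)=\big(\min\{x,\ c-A^Ty\},\ Ax-b\big),$$

with the minimum taken componentwise. For $w_k=Hu_k$ we have $e_k=F(w_k)$ and

$$w_{k+1}=w_k-\gamma F(w_k)+\xi_k.\tag{4}$$

The zero set $Z$ of $F$ consists of the points $Hu$ for which $u$ is an optimal primal-dual pair. Thus $\{\omega_k\}$ converges to a solution of (3) exactly when $\{w_k\}$ converges to a point of $Z$.

Call a map *admissible* if it is continuous and is affine on each of finitely many polyhedra covering the space, with linear parts $J$ satisfying $\|I-2J\|\le1$. For such a map, integration along a segment gives

$$F(w')-F(w)=J(w'-w),\tag{5}$$

where $J$ lies in the convex hull of the linear parts. With $d=w'-w$ and $\delta=F(w')-F(w)$, it follows that

$$\|\delta\|^2\le\delta^Td,\qquad \|d-\gamma\delta\|^2\le\|d\|^2-\gamma\mu\|\delta\|^2.\tag{6}$$

In particular, $F$ is monotone and nonexpansive. Its zero set is convex and is a finite union of polyhedra, so it is a polyhedron.

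For $A\ne0$, let $\sigma>0$ be defined by

$$\sigma^2=\text{the least positive eigenvalue of }(I+AA^T)^{-1}A_BA_B^T\text{ over all }B.\tag{7}$$

All these eigenvalues are below $1$, because $A_BA_B^T\preceq AA^T$. Put $\tau=\sqrt{\sigma^{-2}-1}$. The number $1/\sigma$ is a condition measure of the kind studied in [Stewart, 1989].

**Lemma 1** The map $F$ is admissible, and its linear parts $J_B$ are normal. If $A\neq0$, each nonzero eigenvalue of $J_B$ has the form $1/(1+\mathrm is)$ with $s$ real and $|s|\le\tau$. Equality holds for some $B$ and some eigenvalue.

**Proof.** The first $n$ components of $Qw-q$, for $w=Hu$, form the vector $x-(c-A^Ty)$. Let $W_B$ be the polyhedron on which these components are nonnegative in $B$ and nonpositive in $\bar B$. Let $D_B$ be diagonal, with entries $-1$ in $\bar B$ and $+1$ elsewhere. On $W_B$,

$$F(w)=\tfrac12\big(w+q-D_B(Qw-q)\big),\qquad J_B=\tfrac12(I-D_BQ).\tag{8}$$

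So $I-2J_B$ is orthogonal, which proves the first statement. Every eigenvalue $\lambda$ satisfies $|1-2\lambda|=1$. If $\lambda\ne0$, this means $1/\lambda=1+\mathrm is$ with $s$ real.

The eigenvector equation $Hu=(1+\mathrm is)J_BHu$ reads

$$x_B=-\mathrm isA_B^Ty,\qquad \mathrm is\,x_{\bar B}=-A_{\bar B}^Ty,\qquad y=\mathrm isAx.$$

For $s\ne0$, eliminating $x$ shows that it has a nonzero solution if and only if

$$(I+AA^T)y=(1+s^2)A_BA_B^Ty$$

for some $y\ne0$. The remaining claims follow from (7). ∎

We use two standard facts. A Lipschitz, strongly monotone map of a Euclidean space into itself is a bijection. Also, the distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times the violation, where the constant depends only on the coefficient matrix [Hoffman, 1952].

## 3. Global Convergence

In Lemmas 2–4, $F$ may be any admissible map with $Z\ne\emptyset$. The first lemma is a known type of bounded variation result for matrix products; see [Vladimirov, Elsner and Beyn, 2000]. We include a proof.

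**Lemma 2** There is a constant $C$ with the following property. If $v_{k+1}=(I-\gamma J_k)v_k$, where each $J_k$ lies in the convex hull of the linear parts of $F$ and their transposes, then $\sum_k\|v_{k+1}-v_k\|\le C\|v_0\|$.

**Proof.** Let $\mathcal L$ be the finite set of matrices $I-\gamma J$ and $I-\gamma J^T$, with $J$ a linear part. Every $L\in\mathcal L$ satisfies

$$\|Lv\|^2\le\|v\|^2-(\mu/\gamma)\|Lv-v\|^2,\tag{9}$$

and $L$ and $L^T$ have the same fixed vectors.

We first treat finite or infinite sequences that use only matrices from a subset $\mathcal S\subseteq\mathcal L$, by induction on $|\mathcal S|$. The empty case is trivial. Let $K$ be the common fixed space of $\mathcal S$. Since $K^\perp$ is invariant, we may assume $v_0\in K^\perp$.

Cut the sequence into blocks, ending a block as soon as all members of $\mathcal S$ have occurred in it. A last block may be incomplete. By induction, a block starting at $v$ has variation at most $C_1\|v\|$.

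Suppose a complete block leads from $v$ to $v'$, and put $\varepsilon^2=\|v\|^2-\|v'\|^2$. By (9), each of its steps has length $O(\varepsilon)$, with constants depending only on $\mathcal L$ and $\gamma$. Hence a step using $L$ ends within $O(\varepsilon)$ of the fixed space of $L$.

Let $K_j$ be the common fixed space of the first $j$ distinct matrices in the block. The distance to $K_j$ does not increase before the next new matrix occurs, and that step changes it by $O(\varepsilon)$. The distance to the intersection of two given subspaces is at most a constant times the sum of the distances to them. Induction on $j$ therefore gives $\|v'\|=\operatorname{dist}(v',K)\le C_2\varepsilon$, that is,

$$\|v'\|^2\le\frac{C_2^2}{1+C_2^2}\|v\|^2.$$

Summing a geometric series over the blocks completes the induction.

Now let $p(v)$ be the supremum of the variations of all sequences that start at $v$ and use matrices from $\mathcal L$. It is a seminorm with $p(v)\le C\|v\|$, and

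$$p(Lv)+\|Lv-v\|\le p(v)\qquad(L\in\mathcal L).$$

The left side is convex in $L$, so the inequality extends to the convex hull of $\mathcal L$. Summing it along the sequence proves the lemma. ∎

The next result compares two runs of the algorithm.

**Lemma 3** Let $\{w_k\}$ and $\{w_k'\}$ satisfy (4) with errors $\xi_k$ and $\xi_k'$. If the series $\sum(\xi_k-\xi_k')$ converges, then $\{w_k-w_k'\}$ converges.

**Proof.** Put $v_k=w_k-w_k'$ and $\zeta_k=\xi_k-\xi_k'$. By (5), $v_{k+1}=L_kv_k+\zeta_k$, where $L_k=I-\gamma J_k$ is as in Lemma 2. For $l>j$ write

$$v_l=L_{l-1}\cdots L_jv_j+r_{l,j}.$$

Given a unit vector $a$, set $a_{l-1}=a$ and $a_{i-1}=L_i^Ta_i$. With $S_i=\zeta_j+\dots+\zeta_i$, summation by parts gives

$$a^Tr_{l,j}=\sum_{i=j}^{l-1}a_i^T\zeta_i=a^TS_{l-1}+\sum_{i=j}^{l-2}(a_i-a_{i+1})^TS_i.$$

Lemma 2, applied to the $a_i$, yields $\|r_{l,j}\|\le(1+C)\sup_{i\ge j}\|S_i\|$. This bound tends to zero as $j\to\infty$. For fixed $j$, the vectors $L_{l-1}\cdots L_jv_j$ converge as $l\to\infty$, again by Lemma 2. Hence $\{v_l\}$ is a Cauchy sequence. ∎

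We now identify the residuals that occur near a solution.

**Lemma 4** Let $\bar w\in Z$, and let $N$ be the normal cone of $Z$ at $\bar w$. Then $F(w)\in N$ for all $w$ near $\bar w$. Conversely, there is $C_3$ such that every sufficiently small $\nu\in N$ equals $F(p)$ for some $p$ with $\|p-\bar w\|\le C_3\|\nu\|$.

**Proof.** Let $F'(h)=\lim_{t\downarrow0}F(\bar w+th)/t$. This map is positively homogeneous, satisfies (6), and is linear on each of finitely many polyhedral cones covering the space. Also $F(\bar w+h)=F'(h)$ for all small $h$, so the zero set of $F'$ is the tangent cone $T$ of $Z$ at $\bar w$.

For $t\in T$ and $s>0$, monotonicity gives $F'(h)^T(h-st)\ge0$. Letting $s\to\infty$ shows that $F'(h)\in N$.

Conversely, let $\nu\in N$. For $\varepsilon>0$ solve $F'(h_\varepsilon)+\varepsilon h_\varepsilon=\nu$, and put $g_\varepsilon=\varepsilon h_\varepsilon$. Monotonicity and homogeneity give

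$$\|g_\varepsilon\|^2\le\nu^Tg_\varepsilon,\qquad F'(g_\varepsilon)=\varepsilon(\nu-g_\varepsilon).$$

Thus $g_\varepsilon$ is bounded. Each cluster point $g$, as $\varepsilon\downarrow0$, lies in $T$ and satisfies $\|g\|^2\le\nu^Tg\le0$. Therefore $F'(h_\varepsilon)\to\nu$.

The range of $F'$ is a finite union of polyhedral cones, so it is closed and contains $\nu$. Hoffman's bound, applied at the origin on a cone containing a preimage, gives a preimage $h$ with $\|h\|\le C_3\|\nu\|$. For small $\nu$, take $p=\bar w+h$. ∎

The last lemma splits the errors into normal vectors and a convergent series.

**Lemma 5** Let $T$ be the cone generated by $t_1,\dots,t_r$, and let $N$ be its polar. Suppose that

$$\limsup_{k\to\infty}\ \sup_{l\ge k}\ t_j^T\sum_{i=k}^l\xi_i\le0,\qquad j=1,\dots,r.$$

Then there are $\nu_k\in N$ such that $\sum(\xi_k-\nu_k)$ converges.

**Proof.** Consider an interval $\mathcal I=\{k,\dots,l\}$ and $\varepsilon>0$ such that $t_j^T\sum_{i\in \mathcal I'}\xi_i\le\varepsilon$ for every subinterval $\mathcal I'$ and every $j$. Give the sequences indexed by $\mathcal I$ the norm

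$$|\zeta|=\max_{s\in \mathcal I}\|\zeta_k+\dots+\zeta_s\|.$$

By summation by parts, the dual norm of $(a_i)$ is $\sum_{i\in \mathcal I}\|a_i-a_{i+1}\|$, where $a_{l+1}=0$. Duality for the distance to a closed convex cone gives

$$\min_{\nu_i\in N}|\xi-\nu|=\max\Big\{\sum_{i\in \mathcal I}a_i^T\xi_i:\ a_i\in T,\ \sum_{i\in \mathcal I}\|a_i-a_{i+1}\|\le1\Big\}.\tag{10}$$

Take $(a_i)$ feasible on the right. Start from $\alpha_{l+1,j}=0$ and apply Hoffman's bound backwards in $i$. This gives coefficients $\alpha_{ij}\ge0$ with

$$a_i=\sum_j\alpha_{ij}t_j,\qquad\sum_j|\alpha_{ij}-\alpha_{i+1,j}|\le C_4\|a_i-a_{i+1}\|,$$

where $C_4$ depends only on the generators.

For fixed $j$ and $s>0$, the set $\{i\in \mathcal I:\alpha_{ij}>s\}$ is a disjoint union of intervals, one for each $i$ with $\alpha_{ij}>s\ge\alpha_{i+1,j}$. Applying the assumption to these intervals and integrating over $s$, we obtain

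$$\sum_{i\in \mathcal I}\alpha_{ij}t_j^T\xi_i\le\varepsilon\sum_{i\in \mathcal I}|\alpha_{ij}-\alpha_{i+1,j}|.$$

Summing over $j$ shows that (10) is at most $C_4\varepsilon$.

Finally, choose $k_1<k_2<\cdots$ so that the assumption holds on $\{k_s,\dots,k_{s+1}-1\}$ with $\varepsilon=2^{-s}$. Use a minimizer of (10) on each of these intervals, and put $\nu_k=0$ for $k<k_1$. Partial sums of $\xi_k-\nu_k$ within the $s$th interval have norm at most $C_42^{-s}$, so the series converges. ∎

We can now state the first main result.

**Theorem 1** Assume that (3) is solvable, and let $\{\omega_k\}$ be generated by Algorithm 1 from any starting point. Then $\{\omega_k\}$ converges to a solution of (3) if and only if $\xi_k\to0$ and there is $\bar w\in Z$ such that

$$\limsup_{k\to\infty}\ \sup_{l\ge k}\ (w-\bar w)^T\sum_{i=k}^l\xi_i\le0\qquad\text{for every }w\in Z.\tag{11}$$

The same criterion decides convergence of (4) to a zero for every admissible map that has a zero.

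**Proof.** Suppose that $w_k\to\bar w\in Z$. Then (4) gives $\xi_k\to0$. By Lemma 4, $(w-\bar w)^TF(w_i)\le0$ for all $w\in Z$ and all large $i$. Hence, for large $k$ and $l\ge k$,

$$(w-\bar w)^T\sum_{i=k}^l\xi_i\le(w-\bar w)^T(w_{l+1}-w_k),$$

and (11) follows.

Conversely, assume $\xi_k\to0$ and (11). Since $Z$ is a polyhedron, its tangent cone at $\bar w$ is generated by finitely many vectors $w-\bar w$ with $w\in Z$. Lemma 5 gives normal vectors $\nu_k$ at $\bar w$ for which $\sum(\xi_k-\nu_k)$ converges. In particular $\nu_k\to0$.

By Lemma 4, for large $k$ there are points $p_k\to\bar w$ with $\gamma F(p_k)=\nu_k$. These points satisfy (4) with the errors

$$\xi_k'=\nu_k+p_{k+1}-p_k.$$

The series $\sum(\xi_k-\xi_k')$ converges, so $\{w_k-p_k\}$ converges by Lemma 3. Thus $\{w_k\}$ converges. Its limit lies in $Z$, because $\gamma F(w_k)=w_k-w_{k+1}+\xi_k\to0$. ∎

The criterion involves neither $\gamma$ nor the starting point. It holds whenever $\sum\xi_k$ converges, for example for $\xi_k=(-1)^ka/\log(k+2)$ with any vector $a$. It also holds for $\xi_k=\nu/\log(k+2)$ when $\nu$ is normal to $Z$ at some point, although this series diverges for $\nu\ne0$.

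Exact splitting iterations on unsolvable programs are known to follow a ray; see [Applegate, Díaz, Lu and Lubin, 2024]. Theorem 1 also decides which vanishing errors preserve this behaviour.

**Corollary 1** Let $A,b,c$ be arbitrary, let $\bar e$ have least norm in the range of $F$, and suppose $\xi_k\to0$. Then $\{w_k+k\gamma\bar e\}$ converges if and only if (11) holds for some $\bar w\in Z_\infty$, with $Z$ replaced by $Z_\infty=F^{-1}(\bar e)+R\bar e$. In that case $e_k\to\bar e$.

**Proof.** The range of $F$ is closed, so $\bar e$ exists. Let $F(w)=\bar e$ and $0<t<2$, and put $\delta=F(w-t\bar e)-\bar e$. By (6),

$$\|\bar e+\delta\|^2\le\|\bar e\|^2-(2/t-1)\|\delta\|^2,$$

so $\delta=0$. Repeating this gives $F(w-t\bar e)=\bar e$ for all $t\ge0$.

There is $C_5$ such that the signs of the components of $Q(v-t\bar e)-q$ do not depend on $t$ for $t\ge C_5(1+\|v\|)$. On this range $F(v-t\bar e)$ is affine in $t$, by (8), and stays within $\|v-w\|$ of $\bar e$. It is therefore a constant, which we write as $\bar e+F_\infty(v)$.

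The map $F_\infty$ is admissible. Indeed, on bounded sets it agrees with a translate of $F-\bar e$, and its pieces are determined by the signs of those $(Qv-q)_i$, $i\le n$, with $(Q\bar e)_i=0$. Its zero set is $Z_\infty$.

Put $v_k=w_k+k\gamma\bar e$. Applying (6) to $w_k$ and $w-k\gamma\bar e$ gives $\|v_{k+1}-w\|\le\|v_k-w\|+\|\xi_k\|$, so $\|v_k\|=o(k)$. For large $k$ we therefore have

$$e_k=\bar e+F_\infty(v_k),\qquad v_{k+1}=v_k-\gamma F_\infty(v_k)+\xi_k.$$

Any limit of $\{v_k\}$ is a zero of $F_\infty$, and Theorem 1 applies. ∎

## 4. Linear Convergence

In this section $A\neq0$, the data are solvable, and $F$ is the map of Algorithm 1. Define

$$\rho=\sqrt{1-\gamma\mu\sigma^2},\qquad\eta_\star=\frac{1-\rho}{\sigma}=\frac{\gamma\mu\sigma}{1+\rho}.\tag{12}$$

An error bound alone does not give a tolerance that is uniform in $b$ and $c$. For example, take $A=(1\ \ 1)$, $b=1$ and $c=(t,0)$ with $0<t\le\frac12$. At $x=(\frac12,\frac12)$, $y=0$ the residual has norm $t$, while the primal solution is $(0,1)$ for every such $t$.

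We use a potential instead. It is the radial integral from the Poincaré lemma, applied to a regularized inverse of $F$. Without its last term, (13) below is the familiar inequality for a convex function with nonexpansive gradient $F$.

**Lemma 6** Fix $w_\star\in Z$. There is a function $\psi$ with $0\le\psi(w)\le(w-w_\star)^TF(w)$ such that, for all $w,w'$,

$$\psi(w')-\psi(w)\le(a+h)^T(w'-w)-2\|h\|^2+2\tau\|a\|\|h\|,\tag{13}$$

where $a=\frac12(F(w')+F(w))$ and $h=\frac12(F(w')-F(w))$.

**Proof.** For $\varepsilon>0$, the map $F_\varepsilon(w)=F(w)+\varepsilon(w-w_\star)$ is a bijection. Its inverse $G$ is continuous and piecewise affine, with linear parts $K_B=(J_B+\varepsilon I)^{-1}$ and $G(0)=w_\star$. In the notation of (6),

$$(1+\varepsilon)(\delta+\varepsilon d)^Td-\|\delta+\varepsilon d\|^2=(\delta^Td-\|\delta\|^2)+\varepsilon(\|d\|^2-\delta^Td)\ge0.$$

Hence

$$(G(g')-G(g))^T(g'-g)\ge\|g'-g\|^2/(1+\varepsilon).\tag{14}$$

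Since $J_B$ is normal, the eigenvalues of $K_B-K_B^T$ are $2\mathrm i\operatorname{Im}(\lambda+\varepsilon)^{-1}$, with $\lambda$ an eigenvalue of $J_B$. This is zero for $\lambda=0$. Otherwise $\operatorname{Re}\lambda>0$, and Lemma 1 gives

$$|\operatorname{Im}(\lambda+\varepsilon)^{-1}|=\frac{|\operatorname{Im}\lambda|}{|\lambda+\varepsilon|^2}\le|\operatorname{Im}\lambda^{-1}|\le\tau.$$

Thus $\|K_B-K_B^T\|\le2\tau$ for every $\varepsilon$.

Define $\Phi(g)=\int_0^1G(tg)^Tg\,dt$. For $g=F_\varepsilon(w)$, put $\psi_\varepsilon(w)=w^Tg-\Phi(g)$. By (14), the integrand is nondecreasing and runs from $w_\star^Tg$ to $w^Tg$. Therefore

$$0\le\psi_\varepsilon(w)\le(w-w_\star)^TF_\varepsilon(w).\tag{15}$$

Let $g'=F_\varepsilon(w')$, $a_\varepsilon=(g'+g)/2$ and $h_\varepsilon=(g'-g)/2$. On the triangle $s,t\ge0$, $s+t\le1$, consider the form

$$G(sg+tg')^Tg\,ds+G(sg+tg')^Tg'\,dt.$$

Its coefficients are continuous and piecewise affine. On each two-dimensional piece its curl equals

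$$g'^T(K_B-K_B^T)g=2h_\varepsilon^T(K_B-K_B^T)a_\varepsilon$$

for some $B$. The triangle has area $1/2$, so Green's theorem gives

$$\Big|\Phi(g)+\int_0^1G(g+t(g'-g))^T(g'-g)\,dt-\Phi(g')\Big|\le2\tau\|a_\varepsilon\|\|h_\varepsilon\|.$$

By (14), the integral is at least $w^T(g'-g)+2\|h_\varepsilon\|^2/(1+\varepsilon)$. Consequently

$$\psi_\varepsilon(w')\le\psi_\varepsilon(w)+g'^T(w'-w)-\frac{2\|h_\varepsilon\|^2}{1+\varepsilon}+2\tau\|a_\varepsilon\|\|h_\varepsilon\|.$$

Put $\psi=\limsup_{\varepsilon\downarrow0}\psi_\varepsilon$. Taking upper limits here and in (15) proves the lemma. ∎

We combine (13) and (6) into a dissipation inequality, in the spirit of [Lessard, Recht and Packard, 2016].

**Lemma 7** For arbitrary errors and every $l\ge0$,

$$\eta_\star^2\sum_{k=0}^l\|e_k\|^2\le\frac{2\eta_\star^2}{\gamma}\operatorname{dist}(w_0,Z)\|e_0\|+\frac12\|e_0\|^2+\sum_{k=0}^l\|\xi_k\|^2.\tag{16}$$

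**Proof.** The number $\eta_\star$ is the smaller root of $\eta^2-2\eta/\sigma+\gamma\mu$. This polynomial is negative at $\gamma$ and at $\mu$, so $\eta_\star<\min\{\gamma,\mu\}$. Hence $\theta=\eta_\star^2/\gamma$ also satisfies $0<\theta<\min\{\gamma,\mu\}$.

Squaring $\eta_\star^2+\gamma\mu=2\eta_\star/\sigma$ and using $\gamma+\mu=2$ gives $(\gamma^2-\eta_\star^2)(\mu^2-\eta_\star^2)=4\tau^2\eta_\star^2$. Equivalently,

$$\theta(\gamma-\theta)(\mu^2-\eta_\star^2)=4\theta^2\tau^2.\tag{17}$$

Use Lemma 6 with $w_\star$ the point of $Z$ nearest to $w_0$. Fix $k$, and put $a=(e_{k+1}+e_k)/2$, $h=(e_{k+1}-e_k)/2$ and $\Delta=\psi(w_{k+1})-\psi(w_k)$. The step is $d=w_{k+1}-w_k=\xi_k-\gamma(a-h)$. By (6), $h^Td-2\|h\|^2\ge0$. Since $\theta<\mu$, (13) gives

$$\begin{aligned}2\theta\Delta&\le2\theta a^Td+2\mu(h^Td-2\|h\|^2)+4\theta\tau\|a\|\|h\|\\&=2\xi_k^T(\theta a+\mu h)-2\theta\gamma\|a\|^2-2\mu^2\|h\|^2+2\gamma(\theta-\mu)a^Th+4\theta\tau\|a\|\|h\|.\end{aligned}$$

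Bound the first term by $\|\xi_k\|^2+\|\theta a+\mu h\|^2$, and add $\eta_\star^2\|e_k\|^2=\theta\gamma\|a-h\|^2$ to both sides. This yields

$$\begin{aligned}2\theta\Delta+\eta_\star^2\|e_k\|^2-\|\xi_k\|^2\le{}&-\theta(\gamma-\theta)\|a\|^2-(\mu^2-\eta_\star^2)\|h\|^2+4\theta\tau\|a\|\|h\|\\&-2\mu(\gamma-\theta)a^Th.\end{aligned}$$

By (17), the first three terms on the right are the negative of a square. Also $4a^Th=\|e_{k+1}\|^2-\|e_k\|^2$. Hence the nonnegative numbers

$$V_k=2\theta\psi(w_k)+\tfrac12\mu(\gamma-\theta)\|e_k\|^2$$

satisfy $V_{k+1}\le V_k+\|\xi_k\|^2-\eta_\star^2\|e_k\|^2$. Sum over $k$, and bound $V_0$ using Lemma 6 and $\gamma\mu\le1$. ∎

For the rate we need the local error bound of [Robinson, 1981] with an explicit constant.

**Lemma 8** There is $\varepsilon_0>0$, depending on $A,b,c$, such that $\sigma\operatorname{dist}(w,Z)\le\|F(w)\|$ whenever $\|F(w)\|<\varepsilon_0$.

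**Proof.** The finitely many sets $F(W_B)$ are closed. Choose $\varepsilon_0$ so that each of them containing a vector of norm below $\varepsilon_0$ also contains $0$. Such a set lies in the range of $J_B$, which equals $(\ker J_B)^\perp$ by normality.

Let $\|F(w)\|<\varepsilon_0$. For $t\ge0$ define $w(t)$ by $w(t)+tF(w(t))=w$, and put $g(t)=F(w(t))$. Monotonicity gives

$$\|g(t)\|\le\|g(0)\|,\qquad\|w(t)-w(s)\|\le|t-s|\,\|g(0)\|.$$

So $w(\cdot)$ and $g(\cdot)$ are Lipschitz.

At a point $t$ where both are differentiable, choose $B$ such that $W_B$ contains $w(t_j)$ for a sequence $t_j\downarrow t$. Then $w(t)\in W_B$, $\dot g=J_B\dot w$ and $g(t)\perp\ker J_B$. Differentiating the defining equation gives $\dot g=-J_B(I+tJ_B)^{-1}g$.

By Lemma 1, the nonzero eigenvalues of the normal matrix $J_B(I+tJ_B)^{-1}$ have the form $1/(1+t+\mathrm is)$ with $|s|\le\tau$. Therefore, almost everywhere,

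$$\frac{d}{dt}\|g\|^2\le-\frac{2(1+t)}{(1+t)^2+\tau^2}\|g\|^2.$$

It follows that $((1+t)^2+\tau^2)\|g(t)\|^2$ is nonincreasing. Hence $g(t)\to0$ and

$$\|w-w(t)\|=t\|g(t)\|\le\sqrt{1+\tau^2}\,\|g(0)\|=\|F(w)\|/\sigma.$$

Any cluster point of $w(t)$ as $t\to\infty$ lies in $Z$ and obeys the same bound. ∎

The second main result follows.

**Theorem 2** Let $A\ne0$ and $\gamma\in(0,2)$, and let $\sigma,\rho,\eta_\star$ be given by (7) and (12).

(a) Let $0\le\eta<\eta_\star$. For all solvable $b,c$, every starting point and all errors with $\|\xi_k\|\le\eta\|e_k\|$, the whole sequence $\{\omega_k\}$ converges to a solution $\omega_\star$ of (3). Moreover,

$$\operatorname{dist}(w_{k+1},Z)\le(\rho+\sigma\eta)\operatorname{dist}(w_k,Z)\quad\text{for all large }k,$$

where $\rho+\sigma\eta<1$, and $\|\omega_k-\omega_\star\|=O((\rho+\sigma\eta)^k)$.

(b) There are solvable $b,c$ and a starting point such that, for each $0\le\eta\le\eta_\star$, suitable errors with $\|\xi_k\|=\eta\|e_k\|$ give

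$$\|e_k\|=(\rho+\sigma\eta)^k\|e_0\|>0\quad\text{for all }k.$$

Thus the factor in (a) cannot be lowered, and convergence to a solution can fail under every tolerance $\eta\ge\eta_\star$.

**Proof.** (a) By (16), $(\eta_\star^2-\eta^2)\sum_k\|e_k\|^2<\infty$. So $e_k\to0$, and Lemma 8 applies for all large $k$. For such $k$ put $r_k=\operatorname{dist}(w_k,Z)$.

If $r_k=0$, the sequence is constant from then on. Otherwise $s=\|e_k\|/r_k$ lies in $[\sigma,1]$. Applying (6) to $w_k$ and its projection onto $Z$ gives

$$r_{k+1}\le\big(\sqrt{1-\gamma\mu s^2}+\eta s\big)r_k.$$

On $(\sigma,1)$ the derivative of this factor with respect to $s$ is at most $\eta-\gamma\mu\sigma$, which is negative by (12). So the factor is at most $\rho+\sigma\eta<\rho+\sigma\eta_\star=1$.

Finally, $\|w_{k+1}-w_k\|\le(\gamma+\eta)r_k$. Hence $\{w_k\}$ converges to a point of $Z$ at the stated rate. The same rate holds for $\omega_k$, which is a Lipschitz function of $w_k$.

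(b) By Lemma 1, some $J=J_B$ has an eigenvalue of modulus $\sigma$. Let $x_\star$ and $c$ be the indicator vectors of $B$ and $\bar B$, and put $y_\star=0$ and $b=Ax_\star$. Then $(x_\star,y_\star,c)$ solves (3), and $w_\star=H(x_\star,y_\star)$ is interior to $W_B$. So $F(w)=J(w-w_\star)$ on a ball around $w_\star$.

Since $J$ is normal, $E=\ker(J^TJ-\sigma^2I)$ is a nonzero subspace invariant under $J$. Since $I-2J$ is orthogonal, $v^TJv=\|Jv\|^2$. Thus, for $v\in E$,

$$\|Jv\|=\sigma\|v\|,\qquad\|(I-\gamma J)v\|=\rho\|v\|.$$

Write $v_k=w_k-w_\star$. Start inside the ball with $0\ne v_0\in E$, and choose

$$\xi_k=\frac{\sigma\eta}{\rho}(I-\gamma J)v_k.$$

Here $\rho>0$ because $\sigma<1$. By induction, $v_k\in E$, $\|\xi_k\|=\eta\|e_k\|$ and $\|v_{k+1}\|=(\rho+\sigma\eta)\|v_k\|$, and the iterates stay in the ball. This gives the formula for $\|e_k\|$. For $\eta=\eta_\star$ the residual norm is constant, and these errors also satisfy every larger tolerance. ∎

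For $A=(1\ \ 1)$ and $\gamma=1$ we have $\sigma^2=1/3$, so the threshold is $\sqrt3-\sqrt2$.

If $A$ is totally unimodular, each $A_B$ of rank $r\ge1$ has a nonsingular $r\times r$ submatrix whose inverse has entries in $\{0,\pm1\}$. The positive singular values of $A_B$ are then at least $1/m$, and

$$\eta_\star\ge\frac{\gamma(2-\gamma)}{2m\sqrt{1+\|A\|^2}}.$$

For such matrices, an inverse polynomial relative accuracy suffices for all solvable real $b$ and $c$.

## 5. Conclusion

For solvable linear programs, we have characterized the error sequences under which the reduced dimension method converges. For each nonzero matrix, we have also found the exact threshold for a constant relative error and the exact worst-case asymptotic rate. The threshold is that of the worst linear piece of the iteration, so passing between pieces does not lower it.

The index at which the contraction in Theorem 2 begins may depend on $b$, $c$, the starting point and the errors. Also, $\sigma$ is a minimum over exponentially many column sets. Good computable lower bounds on $\sigma$ for other structured matrices would be useful.
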